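# The Approximability of Packing Interdiction with Sparse Rows and Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Packing Interdiction* we delete variables of a packing LP, subject to a budget, so as to minimize the value of the LP that remains. For matrices with at most $k$ nonzeros per row and $q$ per column, Dinitz and Gupta gave an $O(\log q\cdot\min\{q,\log k\})$-approximation. For every fixed $\epsilon>0$ we give a deterministic polynomial-time algorithm with ratio $(1+\epsilon)\rho(k,q)+O_\epsilon(1)$, where $\rho(k,q)\le\min\{k/2,\ln q\}$ is an explicit function of both sparsities. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the ratio $(1-\epsilon)\rho(k,q)$ is impossible once $k$ and $q$ are both large enough, whatever their relative size. When only the rows are sparse our ratio is $(\frac12+\epsilon)k+O_\epsilon(1)$, and the coefficient $\frac12$ is optimal unless $\mathrm P=\mathrm{NP}$.

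## 1 Introduction

An *interdiction* problem asks how much damage an adversary with a limited budget can do to an optimization problem. Familiar examples are removing edges to reduce a maximum flow [2] or a maximum matching [3]. Dinitz and Gupta [1] introduced a version for linear programs. We are given a packing LP $\max\{c^\intercal z\mid Az\le b,\ z\ge0\}$ with nonnegative rational data, an interdiction cost $r_j\ge0$ for each column, and a budget $B$. We delete columns of total cost at most $B$ so as to minimize the optimum. If $A$ has at most $k$ nonzeros per row and at most $q$ per column, the problem is called $(k,q)$-*Packing Interdiction*, or $(k,q)$-PI.

The main theorem of [1] is an $O(\log q\cdot\min\{q,\log k\})$-approximation. There is also an easy $(1+\epsilon)k$-approximation, which ignores all interaction between columns (see Section 2). We determine how the two sparsities combine. For integers $m\ge1$ let

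$$\varphi_m(g)=\frac{1-e^{-mg}}{m+1}.$$

Let $\varphi$ be the least concave function on $[0,\infty)$ lying above every $\varphi_m$, and define

$$\rho(k,q)=k\cdot\varphi\Big(\frac{\ln q}{k}\Big).$$

Our main result is the following.

**Theorem 1.** *For every $\epsilon>0$ there are a constant $C_\epsilon$ and a deterministic polynomial-time $\big((1+\epsilon)\rho(k,q)+C_\epsilon\big)$-approximation algorithm for $(k,q)$-PI. Here $k$ and $q$ may be part of the input.*

The function $\rho$ is close to $k/2$ when $k\ll\ln q$, and close to $\ln q$ when $k\gg\ln q$. In between it is smaller than both by a constant factor. For example, it is about $0.316k$ when $k\approx\ln q$.

**Corollary 1.** *For $q\ge2$, $(k,q)$-PI has a polynomial-time $O(\min\{k,\log q\})$-approximation. With no restriction on $q$, it has a polynomial-time $\big((\frac12+\epsilon)k+O_\epsilon(1)\big)$-approximation for every fixed $\epsilon>0$.*

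We prove two matching lower bounds. Both hold when $A$ is a $\{0,1\}$ matrix and $b=\mathbf 1$, that is, for interdicting weighted fractional matchings in hypergraphs.

**Theorem 2.** *For every $k\ge3$ and $\epsilon\in(0,\frac12)$ there is a constant $q$ such that $(k,q)$-PI is NP-hard to approximate within $k/2-\epsilon$.*

**Theorem 3.** *Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\epsilon>0$ there is a $K$ such that, for all fixed $k,q\ge K$, $(k,q)$-PI has no polynomial-time $(1-\epsilon)\rho(k,q)$-approximation.*

Under these assumptions, then, the approximation threshold is $(1+o(1))\rho(k,q)$ as $\min\{k,q\}\to\infty$. Our constant $C_\epsilon$ is large, and we claim no improvement for small fixed sparsities.

As observed in [1], Packing Interdiction is equivalent to *partial covering*, in which we solve a covering LP but may ignore a budgeted set of constraints. Our theorems therefore hold for partial covering too, with rows and columns exchanged. The algorithm of [1] rounds the matrix to a set system and then adapts the Lagrangian framework of Könemann, Parekh, and Segev [4]. To our knowledge its ratio has remained the best published one in terms of sparsity. Other work restricts different parameters. Chen, Wu, and Zhang [5] and Weninger [6] treat a constant number of knapsack constraints. Qiu et al. [7] prove strong NP-hardness for covering LPs with violations, and Takazawa, Mizuno, and Kitahara [8] give a $(B+1)$-approximation for unit interdiction costs.

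Our algorithm builds a covering solution out of trees. Raising one variable satisfies some constraints and leaves others partly satisfied. We complete the latter by raising further variables, each by an amount that also serves other constraints, and we continue recursively. The lower bounds show that nothing much better than such trees can be found.

Several of our tools come from earlier work. The trees are grown by recursive greedy, as in [9,10]. Separating well-covered constraints from the rest follows work on partial set cover [11,12], and we combine it with round-or-cut [13] and the gasoline lemma (see [14]). Theorem 2 uses layers in the spirit of [15]. Theorem 3 uses tuples of vertices as in [16,17], correlated noise as in Ghoshal and Lee [18], and random sparsification as in [19,20].

## 2 Packing Interdiction as Partial Covering

Call the rows of $A$ *resources* and the columns *items*, and let $n$ bound the number of each. We write $|x|=\sum_ix_i$, $r(S)=\sum_{j\in S}r_j$, and $t_+=\max\{t,0\}$.

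An item with $c_j=0$, or one that uses a resource with $b_i=0$, never needs to be interdicted. We remove such items and resources, and set $a_{ij}=A_{ij}/(b_ic_j)$. By LP duality, the value of the packing LP on a set $S$ of surviving items is

$$f(S)=\min\Big\{|x| \;:\; x\ge0,\ \sum_i a_{ij}x_i\ge1\ \ \forall j\in S\Big\}.$$

Let $P=\sum_jr_j-B$, and call $r_j$ the *profit* of $j$. The problem is to minimize $f(S)$ subject to $r(S)\ge P$. We may assume that $P>0$ and that the optimum $OPT$ is finite.

Let $\kappa_j=f(\{j\})=\min_i1/a_{ij}$. If $x$ covers $j$, then $\kappa_j\le\sum_{i:a_{ij}>0}x_i$. Summing over items gives

$$f(S)\le\kappa(S)\le k f(S).\tag{2.1}$$

So minimizing $\kappa(S)$, which is a knapsack problem, gives the $(1+\epsilon)k$-approximation mentioned above.

Throughout the proofs $1/\epsilon$ is an integer, at least $10$, and $\rho$ stands for $\rho(k,q)$.

**Lemma 1.** *The function $\rho$ is nondecreasing in both arguments and has the following properties.*

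1. *$0.3\min\{k,\ln q\}\le\rho\le\min\{k/2,\ln q\}$.*
2. *$\rho(k,qW)\le\rho+\ln W$ for all $W\ge1$.*
3. *If $k\ge\epsilon^{-2}\ln q$, then $\ln q\le(1+2\epsilon)\rho$. Otherwise $k\le4\epsilon^{-2}\rho$.*

*Proof.* We have $\varphi_1(g)\le\varphi(g)\le\min\{\frac12,g\}$, which gives (1). A nonnegative concave function on $[0,\infty)$ vanishing at $0$ is nondecreasing and subadditive, and $\varphi(g)/g$ is nonincreasing. This gives monotonicity and (2). For (3), if $g\le\epsilon^2$ then $\varphi_{1/\epsilon}(g)\ge g\frac{1-\epsilon/2}{1+\epsilon}\ge\frac g{1+2\epsilon}$. Otherwise $\varphi_1(g)\ge\epsilon^2/4$. ∎

## 3 An Algorithm for Partial Covering

We may assume $k,q\le n$. Since $OPT\in[\kappa_j,n\kappa_j]$ for some $j$, we can guess a value $T\in[OPT,(1+\epsilon)OPT]$. We discard all items with $\kappa_j>T$, leaving $P$ unchanged. Set

$$H=\epsilon^{-3},\qquad W=H^4(3H)^H,\qquad Q=qW,\qquad \Lambda=2T/\epsilon,$$

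$$R=\lceil(1+55\epsilon)\rho+6W\rceil .$$

The integer $R=O_\epsilon(n)$ can also be guessed. We try all guesses, within the polynomial time bound of a correct one, and return the best feasible set found.

### 3.1 Reduction to Finding Dense Trees

A *purchase* $\ell$ consists of a resource $i$, an amount $\xi_\ell\in[0,\Lambda]$, a set $J_\ell$ of items, and *deficits* $\beta_{\ell j}\in[0,1]$ such that

$$a_{ij}\xi_\ell+\beta_{\ell j}\ge1\qquad\forall j\in J_\ell.$$

At most $H$ deficits may be nonzero. We put $\beta_{\ell j}=0$ for $j\notin J_\ell$.

A *covering tree* is a rooted tree of height at most $H$ whose nodes are purchases. Each non-root node $\ell'$, with resource $i'$, is assigned to one item $j$ of its parent and gives it a *credit* of at most $a_{i'j}\xi_{\ell'}$. The cost of a node $\ell$ is

$$\xi_\ell+\sum_{j\in J_\ell}\kappa_j\big(\beta_{\ell j}-\text{total credit given to $j$ by the children of $\ell$}\big)_+\ \le\ \Lambda+HT.$$

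The cost of a tree $\tau$ is the sum of its node costs, and $C(\tau)$ is the union of its item sets. Adding up the amounts, and buying each unfilled deficit directly, shows that $f(C(\tau))\le\mathrm{cost}(\tau)$.

Given profits $p\ge0$ and a price $\theta>0$, call $\tau$ *dense* if $(1+\epsilon)p(C(\tau))>\theta\,\mathrm{cost}(\tau)$. The next lemma is proved in Sections 3.2–3.4.

**Lemma 2.** *Given $p$ and $\theta$, in polynomial time we can either find a dense covering tree or correctly report that $p(S)\le\theta RT$ for every $S$ with $f(S)\le T$.*

**Lemma 3.** *Using Lemma 2, in polynomial time we can find a set $S$ with $r(S)\ge P$ and $f(S)\le\big(\frac{1+\epsilon}{1-\epsilon}R+O(H^2)\big)T$.*

*Proof.* Let $S^*$ be optimal, with cover $x^*$. Then $(x^*,\mathbf 1_{S^*})$ satisfies

$$x\ge0,\quad |x|\le T,\quad 0\le y\le\mathbf 1,\quad r^\intercal y\ge P,\quad\sum_ia_{ij}x_i\ge y_j\ \ \forall j.\tag{3.1}$$

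Given any solution $(x,y)$ of (3.1), we will either find the desired set or separate $y$ from $\mathbf 1_{S^*}$.

Let $S_0=\{j:y_j\ge\epsilon\}$, so that $f(S_0)\le T/\epsilon$. Let $P'=P-r(S_0)$. If $P'\le0$ we return $S_0$. Otherwise set $\theta=(1-\epsilon)P'/(RT)$ and $C=\emptyset$. While $r(C)<P'$, let $p$ equal $r$ outside $S_0\cup C$ and zero on it, and apply Lemma 2. If it returns a tree $\tau$, add $C(\tau)\setminus S_0$ to $C$. This enlarges $C$. If it returns no tree, then $p(S^*)\le(1-\epsilon)P'$, whereas

$$p^\intercal y\ge P'-\epsilon\, r(C)>(1-\epsilon)P'.$$

In that case we have a separating inequality.

Suppose that we reach $r(C)\ge P'$. The trees may cost too much, so we keep only some of their nodes. List the nodes tree by tree in preorder, and give the profit of each item of $C$ to one node containing it. The quantities $(1+\epsilon)\,\text{profit}-\theta\,\text{cost}$ of the nodes have a nonnegative sum. Starting just after a minimum prefix sum, we obtain a cyclic rotation of the list in which all prefix sums are nonnegative. Take its shortest prefix with profit at least $P'$. Apart from its last node, this prefix costs at most $(1+\epsilon)P'/\theta=\frac{1+\epsilon}{1-\epsilon}RT$.

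In preorder, the descendants of a node follow it consecutively. So a node of the prefix can lose a child only if it is the last node or an ancestor of the last node. There are at most $H+1$ such nodes, and buying all their deficits directly costs at most $(H+1)HT$. The items of the prefix, together with $S_0$, form the required set.

Each separating inequality is determined by the pair $(S_0,C)$ and has polynomial encoding length. Hence (3.1), together with all inequalities of this form that hold for $\mathbf 1_{S^*}$, defines a nonempty polytope of polynomial facet complexity. Run the ellipsoid method [21] on it, using the procedure above for separation. After polynomially many steps it reaches a point that is not separated, and there the procedure returns a set. ∎

### 3.2 Growing Dense Trees

Let $\mathbb F=\{u/v: u,v\in\mathbb Z,\ 0\le u\le Q,\ 1\le v\le Q\}$. A purchase is a *candidate* if it has at most $H$ items, its deficits lie in $\mathbb F$, and its amount is an element of $\mathbb F$ times a multiple of $\epsilon T/n$ in $[0,2T]$. An *offer* for an item $j$ is a pair $(\ell,\gamma)$, where $\ell$ is a candidate with resource $i$, $\gamma\in\mathbb F\cap[1/Q,1/W]$, and $\gamma\le a_{ij}\xi_\ell$. There are polynomially many candidates and offers.

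For $0\le h\le H$ define

$$\mathrm{val}_h(\tau,p)=(1+h\epsilon/H)\,p(C(\tau))-\theta\,\mathrm{cost}(\tau).$$

The procedure $\mathrm{Grow}_h(\ell,p)$ starts from the single node $\ell$, and returns it if $h=0$. Otherwise it treats each $j\in J_\ell$ in turn, repeating the following steps while the credit given to $j$ at the root is less than $\beta_{\ell j}$.

1. Let $p'$ be $p$ with the items of the current tree set to zero.
2. For each offer $(\ell',\gamma)$ for $j$, compute $\tau'=\mathrm{Grow}_{h-1}(\ell',p')$ and its *rate* $\mathrm{val}_{h-1}(\tau',p')/\gamma$.
3. If some rate is at least $-\theta\kappa_j$, attach a tree of largest rate to the root, giving its credit $\gamma$ to $j$. Otherwise move on to the next item.

Each call attaches at most $HQ$ trees and the recursion has constant depth, so the running time is polynomial.

We compare this procedure with a fractional object. A *plan* on a set $S$ is a finite list of candidates with $J_\ell\subseteq S$ and weights $w_\ell\ge0$. Some of them have a *target* $\pi(\ell)\in S$ and a credit $\gamma_\ell$, such that $(\ell,\gamma_\ell)$ is an offer for $\pi(\ell)$. Write

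$$s_j=\sum_\ell w_\ell\beta_{\ell j},\qquad o_j=\sum_{\ell:\pi(\ell)=j}w_\ell\gamma_\ell$$

for the total deficit of $j$ and the total credit offered to it. For all $j,j'\in S$ we require

$$\sum_{\ell:\,j\in J_\ell}w_\ell\le3,\qquad s_j\ge\max\{o_j,1/H\},\qquad\sum_{\ell:\,\pi(\ell)=j,\ j'\in J_\ell}w_\ell\le\frac2W.\tag{3.2}$$

The cost of the plan is $\sum_\ell w_\ell\xi_\ell+\sum_j\kappa_j(s_j-o_j)$. The last condition in (3.2) ensures that little profit is lost when different branches of a tree reach the same item.

**Lemma 4.** *Suppose that $\mathrm{Grow}_h(\ell,p)$ is not dense for any candidate $\ell$ and any $h\le H$. Then every plan on a set $S$ with $f(S)\le T$ satisfies*

$$\sum_\ell w_\ell\, p(J_\ell)\le\theta\big(\mathrm{cost}(\text{plan})+6kT/H\big).$$

*Proof.* For $\ell$ in the plan and $j\in S$, define affine functions of $p$ by $g_j^0=-\theta\kappa_j$ and

$$G^h_\ell(p)=p(J_\ell)-\theta\xi_\ell-\frac{\theta\kappa(J_\ell)}W+\sum_j\beta_{\ell j}\,g^h_j(p),$$

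$$g^h_j(p)=\frac1{s_j}\Big(\sum_{\ell:\pi(\ell)=j}w_\ell\, G^{h-1}_\ell(p)-\theta\kappa_j(s_j-o_j)\Big)\qquad(h\ge1).$$

We first bound their coefficients. Let $M_{jj'}=s_j^{-1}\sum_{\ell:\pi(\ell)=j,\,j'\in J_\ell}w_\ell$. By (3.2), the entries of $M$ are at most $2H/W$ and its column sums are at most $3H$. So the entries of $M^t$ are at most $(3H)^t/W$. Since deficits are at most $1$, the coefficient of $p_{j'}$ in $g^h_j$ is nonnegative and at most

$$(M+\dots+M^h)_{jj'}\le H(3H)^H/W\le\epsilon/H^2.\tag{3.3}$$

Next we show by induction on $h$ that, for every $p\ge0$,

$$\mathrm{val}_h(\mathrm{Grow}_h(\ell,p),p)\ge G^h_\ell(p).\tag{3.4}$$

This is immediate for $h=0$. For $h\ge1$, let $\tau$ be the returned tree and $C=C(\tau)$. Consider an iteration for item $j$. The number $g^h_j(p')$ is a convex combination of $-\theta\kappa_j$ and the ratios $G^{h-1}_{\ell'}(p')/\gamma_{\ell'}$ with $\pi(\ell')=j$. By induction and (3.3), the larger of $-\theta\kappa_j$ and the best rate is therefore at least

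$$\bar g_j:=g^h_j(p)-\epsilon\, p(C)/H^2.$$

So the whole deficit $\beta_{\ell j}$ is filled at rate at least $\bar g_j$, either by attached trees or by direct purchase at rate $-\theta\kappa_j$. The last credit may overshoot by at most $1/W$, at a rate of at least $-\theta\kappa_j$. Summing over $j$ gives

$$\Big(1+\frac{(h-1)\epsilon}H\Big)p(C\setminus J_\ell)-\theta\big(\mathrm{cost}(\tau)-\xi_\ell\big)\ge\sum_j\beta_{\ell j}\,\bar g_j-\frac{\theta\kappa(J_\ell)}W.$$

Adding $p(J_\ell)-\theta\xi_\ell$ to both sides and using $\sum_j\beta_{\ell j}\le H$ proves (3.4).

For the given $p$ no tree is dense, so every $G^h_\ell(p)\le0$. Let $Z_h=\sum_\ell w_\ell G^h_\ell(p)$ and

$$V=\sum_\ell w_\ell\, p(J_\ell)-\theta\,\mathrm{cost}(\text{plan})-\frac\theta W\sum_\ell w_\ell\,\kappa(J_\ell).$$

For $h\ge1$ the definitions give

$$Z_h=V+\sum_{\ell\text{ with a target}}w_\ell\, G^{h-1}_\ell(p)\ge V+Z_{h-1}.$$

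Also $Z_0=V-\theta\sum_j\kappa_jo_j\ge V-3\theta kT$, by (2.1) and (3.2). Since $Z_H\le0$, we get $V\le3\theta kT/H$. Finally $\sum_\ell w_\ell\kappa(J_\ell)\le3kT$, and the lemma follows. ∎

### 3.3 Constructing a Plan

Fix a set $S$ covered by a vector $x$ with $|x|\le T$. This subsection is used only in the analysis. Obtain $\bar x$ by rounding each entry of $(1+2\epsilon)x$ up to a multiple of $\epsilon T/n$. Then $|\bar x|\le(1+3\epsilon)T\le2T$.

For each $j\in S$ we define *shares* $\alpha_{ij}$ as follows. Round the numbers $a_{ij}\bar x_i$ down to multiples of $1/Q$, which loses at most $q/Q\le\epsilon$ in total. Decrease them on this grid until they sum to $1+\epsilon$. Set to zero those smaller than $\bar x_i/\Lambda$, which loses at most $\epsilon$, and cap the others at $1$. Then $1\le\sum_i\alpha_{ij}\le2$, and every nonzero share satisfies

$$\max\{1/Q,\ \bar x_i/\Lambda\}\le\alpha_{ij}\le\min\{1,\ a_{ij}\bar x_i\}.\tag{3.5}$$

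Thus resource $i$ covers item $j$ alone if we buy $1/\alpha_{ij}$ times $\bar x_i$. We call $1/\alpha_{ij}\in[1,Q]$ the *threshold* of $j$ at $i$. The next lemma balances the amount bought against the deficit created, and is the source of the function $\varphi$.

**Lemma 5.** *Let $1\le d_1\le\dots\le d_N$. There is a finite family of pairs $(t,J)$, with $t\in\{0,d_1,\dots,d_N\}$, $J\subseteq[N]$ and weights $w\ge0$, such that the pairs containing $j$ have total weight $1/d_j$ for every $j$, and*

$$\sum w\,t=\sum w\sum_{j\in J}(d_j-t)_+\le1+N\varphi\Big(\frac{\ln(d_N/d_1)}N\Big).$$

*Proof.* Put $d_s=0$ for $s\le0$ and $1/d_{N+1}=0$. For $0\le m\le N$, let family $m$ consist of the pairs $(d_{s-m},[s])$ for $s\in[N]$, with weights $w_s=1/d_s-1/d_{s+1}$. In each family, $j$ receives weight $1/d_j$.

Let $U_m$ and $D_m$ be the first and second sums in the statement, for family $m$. Then $U_0>0=D_0$ and $U_N=0<D_N$. So for some $m\ge1$, a convex combination of families $m-1$ and $m$ makes both sums equal to a common value $U$. Moreover,

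$$mU_{m-1}+D_{m-1}=mU_m+D_m=\sum_sw_s\sum_{j=s-m+1}^sd_j=\sum_{s=1}^N\Big(1-\frac{d_{s-m}}{d_s}\Big),$$

where the last step is summation by parts. This quantity therefore equals $(m+1)U$.

Let $g=\ln(d_N/d_1)/N$. Then $\sum_{s>m}\ln(d_s/d_{s-m})\le mgN$. By concavity of $1-e^{-u}$, we get $(m+1)U\le m+N(1-e^{-mg})$. Hence $U\le1+N\varphi_m(g)$. ∎

At each resource, divide the thresholds into classes $[2^a,2^{a+1})$. Call a class, and the shares in it, *crowded* if it contains more than $H$ items.

**Lemma 6.** *There is a plan on $S$ in which the purchases containing each item $j$ have total weight at least the sum of the uncrowded shares of $j$, and whose cost is at most*

$$\big(\rho(k,Q)+k/H+1+2W\big)|\bar x|+kT/H.$$

*Proof.* Fix a resource $i$. Sort its uncrowded items by threshold $d_j=1/\alpha_{ij}$, and cut them into consecutive blocks of $H$ items, the last possibly smaller. Apply Lemma 5 to each block. A pair $(t,J)$ becomes a purchase of the same weight, with amount $t\bar x_i$, item set $J$, and deficits $(1-t/d_j)_+$. By (3.5) it is a candidate. The blocks have at most $k$ items in total, and their logarithmic ranges sum to at most $\ln Q$. By concavity of $\varphi$,

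$$\sum w\,t\le k/H+1+\rho(k,Q).$$

We now choose the targets. Lay out consecutive intervals on the line, starting at $0$, one for each block in order. The length of an interval is the common value of the two sums in Lemma 5. Partition it in two ways. In the first partition, each purchase gets a piece of length $wt$. In the second, each item $j$ gets a piece of length $\sum_{(t,J):j\in J}w(d_j-t)_+\le1$. In particular, each block's interval has length at most $H$.

For a purchase with $wt>0$, pick a uniform point of its piece and move it to the right by an independent uniform distance in $[W,2W]$. If it lands in the piece of item $j$, the target is $j$ and the credit is $t/d_j$. If it lands beyond the last interval, there is no target. Replace the purchase by one copy for each outcome, dividing its weight according to the probabilities.

These are valid offers. By (3.5), the credit lies in $\mathbb F$, is at least $1/Q$, and is at most $a_{ij}t\bar x_i$. At least $W-2H$ items lie in blocks strictly between the starting block and the landing block. Their thresholds lie in $[t,d_j]$, and so in at most $\log_2(d_j/t)+2$ uncrowded classes. Hence $t/d_j\le2^{4-W/H}\le1/W$.

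The length of the piece of $j$ is $d_j$ times the contribution of resource $i$ to $s_j$. The mass landing in this piece is $d_j$ times the contribution of $i$ to $o_j$. The landing mass has density at most $1$ everywhere, and exactly $1$ at all points of the intervals beyond $2W$. So $o_j\le s_j$. Since $\kappa_j\le d_j\bar x_i$, resource $i$ contributes at most $2W\bar x_i$ to $\sum_j\kappa_j(s_j-o_j)$.

Take the union of these lists over all resources. For each $j\in S$, add a purchase with no target, amount $0$, item set $\{j\}$, deficit $1$ and weight $1/H$. This ensures $s_j\ge1/H$, at an extra cost of $\kappa(S)/H\le kT/H$. The first condition of (3.2) holds because $\sum_i\alpha_{ij}\le2$. So does the last, since a purchase receives any particular target with probability at most $1/W$. ∎

### 3.4 Putting It Together

*Proof of Lemma 2.* We test $\mathrm{Grow}_h(\ell,p)$ for every candidate $\ell$ and every $h\le H$. For each $i,j$ with $1/a_{ij}\le\Lambda$, we also test the one-node tree that buys $1/a_{ij}$ of resource $i$ and contains all the items so covered, with zero deficits. Suppose that none of these trees is dense. Fix $S$ with $f(S)\le T$, and take $\bar x$ and $\alpha$ from Section 3.3. Then $p(S)\le\sum_{i,j}p_j\alpha_{ij}$.

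By (3.5) and the one-node tests, the items with $\alpha_{ij}\ge u$ have total $p$-value at most $\theta\bar x_i/u$, for every $u>0$. Integrating over $u$ gives, for $0<\alpha\le\alpha'$,

$$\sum_{j:\,\alpha\le\alpha_{ij}\le\alpha'}p_j\alpha_{ij}\le\theta\bar x_i\big(1+\ln(\alpha'/\alpha)\big).\tag{3.6}$$

If $k\ge\epsilon^{-2}\ln q$, then (3.6) and Lemma 1 give $p(S)\le\theta(1+\ln Q)|\bar x|\le\theta RT$.

Otherwise $k/H\le4\epsilon\rho$ by Lemma 1. Each resource has at most $k/H$ crowded classes, so by (3.6) the crowded shares contribute at most $4\theta kT/H$. Lemmas 4 and 6 bound the contribution of the other shares. Altogether,

$$p(S)\le\theta\Big((\rho+\ln W+1+2W)|\bar x|+13kT/H\Big)\le\theta\big((1+55\epsilon)\rho+6W\big)T\le\theta RT.\qquad∎$$

Lemmas 2 and 3 give the ratio $(1+O(\epsilon))\rho+O(W)$. Rescaling $\epsilon$ proves Theorem 1, and Corollary 1 follows from Lemma 1.

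## 4 Hardness of Partial Covering

In both reductions the items are arranged in at most $k$ layers, and every resource is used by one item of each layer. An item $j$ of layer $l$ has weight $c_j=d_l$, the matrix is $\{0,1\}$, and $b=\mathbf 1$. So $x$ covers $j$ when its total on the resources of $j$ is at least $d_l$. Items that use no resource are deleted. We specify the profit target $P$, which determines the budget. The parameters of Section 3 are no longer in use.

### 4.1 Sparse Rows

We use the following form of the PCP and parallel repetition theorems [22,23,24]. For every $\gamma>0$ there is a constant $D$ and a polynomial-time reduction from 3SAT to Label Cover on biregular bipartite graphs, with degrees and alphabet sizes at most $D$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $\gamma$ fraction of the edges.

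*Proof of Theorem 2.* Fix a small $\eta>0$ and let $K_0=1$. For $l=1,\dots,k$, apply the reduction to the same formula with soundness $\gamma_l=(\eta/K_{l-1})^3$. Let $E_l$ be the resulting edge set and $D_l$ the constant, and put $K_l=(D_1\cdots D_l)^2$.

Let $E=E_1\times\dots\times E_k$. For $e=(e_1,\dots,e_k)\in E$ with $e_s=(u_s,v_s)$, the *$l$-view* of $e$ is

$$(u_1,\dots,u_{l-1},v_l,e_{l+1},\dots,e_k).$$

By biregularity, every $l$-view arises from the same number $d_l\le D_1\cdots D_l$ of tuples. An item of layer $l$ is an $l$-view together with labels for $u_1,\dots,u_{l-1},v_l$. Its weight and its profit are both $d_l$. A resource is a pair $(e,\sigma)$, where $\sigma$ gives a satisfying pair of labels to each $e_s$. It is used by the $k$ items consistent with it. The column sparsity is a constant. Set $P=k|E|$.

If the formula is satisfiable, keep the items that agree with the satisfying labelings, and put $x=1$ on the resources that agree with them. This has profit $k|E|$ and cost $|E|$.

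Suppose that it is unsatisfiable. Let $S$ be a minimal set with $r(S)\ge P$, so that $r(S)\le(k+1)|E|$, and let $x$ cover $S$. For each layer $l$, choose $0\le x^l\le x$ giving exactly $d_l$ to the items of $S$ in that layer and nothing to its other items. Coordinatewise,

$$\sum_lx^l\le2x+\sum_{l_1<l_2<l_3}\min\{x^{l_1},x^{l_2},x^{l_3}\}.\tag{4.1}$$

Fix a triple. Let $z$ be its minimum and let $K=K_{l_2-1}$. The resources of a fixed $e$ meet at most $D_1\cdots D_{l_1}$ items of layer $l_1$, so $\sum_\sigma z_{e,\sigma}\le K$.

Call an item of layer $l\in\{l_2,l_3\}$ *heavy* if it receives at least $\eta d_l$ from $z$. Each view has at most $K/\eta$ heavy items. The other items of these two layers receive at most $\eta\,r(S)$ in total.

Now fix all coordinates of $e$ except $e_{l_2}$. The $l_2$-view then depends only on $v_{l_2}$, and the $l_3$-view only on $u_{l_2}$. So the heavy items give each vertex of instance $l_2$ a list of at most $K/\eta$ labels. Choosing random labels from the lists shows that at most a $(K/\eta)^2\gamma_{l_2}$ fraction of the tuples $e$ have a resource whose items in both layers are heavy. Hence

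$$|z|\le\eta(k+1)|E|+K^3\eta^{-2}\gamma_{l_2}|E|=\eta(k+2)|E|.$$

Summing (4.1) over the resources gives $k|E|\le2|x|+\eta k^3(k+2)|E|$. For small enough $\eta$ this yields $|x|>(k/2-\epsilon)|E|$. ∎

### 4.2 Sparse Rows and Columns

For a vertex set $Y$ of a regular graph $G=(V,E)$, let $e(Y)$ be the probability that a random vertex and a random neighbor of it both lie in $Y$. The *Small-Set Expansion Hypothesis* [16] states that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish the following cases.

- **Yes:** some $Y$ of density $\delta$ has $e(Y)\ge(1-\eta)\delta$.
- **No:** every $Y$ of density $\delta$ has $e(Y)\le\eta\delta$.

We may assume $\delta\le2\eta$, since otherwise a random set shows that there are no large No instances. In the No case, passing to a superset or a random subset of density $\delta$ shows that, for $D\ge1$,

$$e(Y)\le2D^2\eta\delta\quad\text{whenever $Y$ has density at most $D\delta$.}\tag{4.2}$$

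By Lemma 1 we may assume $k\le\lceil\epsilon^{-2}\ln q\rceil$, losing a factor of at most $1+2\epsilon$. We take $q$ large in terms of $\epsilon$, then $\eta$ small in terms of $\epsilon$ and $q$, and finally $|V|$ large.

**The Layers.** We first choose the weights and profits.

**Lemma 7.** *There are at most $k$ layers, with nondecreasing weights $d_l\in[1,q^{1-\epsilon}]$, intervals $I_l\subseteq(0,d_l]$ and prices $\mu_l\in(0,\frac12]$, all rational, such that the following hold. The profits $r_l=\mu_l|I_l|$ satisfy $r_l\ge d_l/k$ and $\rho':=\sum_lr_l/d_l\ge(1-\epsilon)\rho-4$. For every $s>0$,*

$$\max\{\mu_l:d_l\ge s\}+\sum_{l:\,s\in I_l}\mu_l\le1,\tag{4.3}$$

*where an empty maximum is $0$.*

*Proof.* Let $g=(1-\epsilon)(\ln q)/k$, so that $k\varphi(g)\ge(1-\epsilon)\rho$. A least concave majorant on the line is a supremum of two-point averages. So there are $m_1\le m_2$, $g_1,g_2\ge0$ and $\tau\in[0,1]$ with

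$$\tau g_1+(1-\tau)g_2\le g,\qquad\tau\varphi_{m_1}(g_1)+(1-\tau)\varphi_{m_2}(g_2)\ge\varphi(g)-1/k.$$

By continuity we may take $e^{g_1}$ and $e^{g_2}$ rational. Let $k_1=\lfloor\tau k\rfloor$, $k_2=\lfloor(1-\tau)k\rfloor$ and $d^*=e^{k_1g_1}$. The first group of layers has weights $e^{ug_1}$ for $1\le u\le k_1$. The second has weights $d^*e^{ug_2}$ for $m_2\le u\le k_2$. A layer of weight $d$ in group $a$ has interval $(de^{-m_ag_a},d]$ and price $1/(m_a+1)$. Its ratio $r_l/d_l$ is thus $\varphi_{m_a}(g_a)$.

A point $s\le d^*$ lies in at most $m_1$ intervals, all from the first group, and every price is at most $1/(m_1+1)$. A point $s>d^*$ involves only the second group and lies in at most $m_2$ intervals. This gives (4.3).

Finally, discard the layers with $r_l<d_l/k$. The two-point approximation, the floors, the $m_2-1$ omitted layers and the discarded layers each lose at most $1$ in $\rho'$. ∎

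**The Tuples.** Set

$$L=\ln^6q,\qquad N=\lceil e^{-L}/\delta\rceil,\qquad \nu=N\delta,\qquad t=\lfloor N/(12k^2L)\rfloor,\qquad\zeta=t/N.$$

For small $\eta$ we have $\nu\in[e^{-L},2e^{-L}]$ and $\zeta\ge1/(24k^2L)$.

A *center* is a uniformly random $v\in V^t$. A *leaf* of $v$ is a tuple $\omega\in V^N$ obtained by taking a random neighbor of each $v_s$, appending $N-t$ uniform vertices, and permuting the coordinates at random. Overall, a leaf is uniform on $V^N$.

The next lemma is a variant of the soundness bound of Ghoshal and Lee [18, Theorem 1.3]. We prove it directly for this distribution, whose Yes case has the regularity that we need.

**Lemma 8.** *In the No case, every $F:V^N\to[0,1]$ of mean at most $k^2\nu$ satisfies*

$$\mathbb E_v\big[\mathbb E[F(\omega)\mid v]^k\big]\le(9k^2\nu)^k.$$

*Proof.* Average $F$ over permutations of the coordinates, and then replace it by $\max\{F,\nu\}$. Its mean is now at most $2k^2\nu$. Let $v_1,\dots,v_N$ be independent uniform vertices, let $\omega_s$ be a random neighbor of $v_s$, and put $M_s=\mathbb E[F(\omega)\mid v_1,\dots,v_s]$. It suffices to bound $\mathbb EM_t^k$.

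Fix $s<t$ and $v_1,\dots,v_s$, and write $M=M_s\ge\nu$. Let $g(u)$ be the conditional mean of $F$ given also $\omega_{s+1}=u$, and let $h(u)$ be the average of $g$ over the neighbors of $u$. Then $M_{s+1}=h(v_{s+1})$, and both $g$ and $h$ have mean $M$.

The conditional mean of $F/M$ given $\omega_{s+1},\dots,\omega_N$ is a symmetric probability density on at least $N/2$ independent coordinates. It is bounded by $1/M$, so its relative entropy is at most $L$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. With $\psi(u)=u\ln u-u+1$, this and Jensen's inequality give

$$\mathbb E\,\psi(h/M)\le\mathbb E\,\psi(g/M)\le2L/N.\tag{4.4}$$

The function $\psi$ increases on $[1,\infty)$, and $\psi(u)\ge(u-1)^2/4$ on $[0,2]$. So the sets

$$U=\{g>(1+\tfrac1{2k})M\},\qquad U'=\{h>(1+\tfrac1k)M\}$$

each have density at most $32k^2L/N$. Their union has density at most $D\delta$, where $D=64k^2Le^L$. Since $g\le1$, every vertex of $U'$ has at least a $\nu/(2k)$ fraction of its neighbors in $U$. By (4.2), the density of $U'$ is at most $4kD^2\eta/N$. For small $\eta$ this is at most $\nu^k/N$.

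For $0\le u\le1+1/k$, Taylor's theorem gives $u^k\le1+k(u-1)+6k^2\psi(u)$. For larger $u$ the right side is nonnegative. Using (4.4), and $h\le1$ on $U'$, we obtain

$$\mathbb E[M_{s+1}^k\mid v_1,\dots,v_s]\le M_s^k\Big(1+\frac{12k^2L}N\Big)+\frac{\nu^k}N.$$

Iterating gives $\mathbb EM_t^k\le e\big((2k^2\nu)^k+\nu^k\big)\le(9k^2\nu)^k$. ∎

**The Instance.** Choose $n_0$, a constant multiple of $|V|^N$, so that every $n_l=n_0/d_l$ is a multiple of $|V|^N$. Layer $l$ has $n_l$ items of weight $d_l$ and profit $r_l$, consisting of equally many copies of each tuple in $V^N$.

Let $\Delta=\lfloor q^\epsilon/2\rfloor$ and create $\Delta n_0$ independent random resources. Each draws one center. Then, independently for each layer, it draws a leaf of this center and is used by a random copy of that leaf. An item of layer $l$ uses $\Delta d_l\le q/2$ resources in expectation. Delete the items that use more than $q$, and set

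$$P=(1-3\epsilon)\rho'\nu n_0.$$

Call a set of items *thin* if it contains at most $k^2\nu n_l$ items of each layer $l$. Let $e_i$ be the set of items using resource $i$ before any deletion, and put

$$\mathrm{ex}(S)=\sum_i(|e_i\cap S|-1)_+,\qquad z_l=\epsilon\nu n_l/k.$$

If the incidence graph between $S$ and the resources were a forest, we would have $\mathrm{ex}(S)\le|S|$. In the No case this inequality nearly holds.

**Lemma 9.** *In the No case, with probability tending to $1$ as $|V|\to\infty$, for every $l$ every thin set $S$ contained in the layers $l,l+1,\dots$ has $\mathrm{ex}(S)\le|S|+z_l$.*

*Proof.* Fix $l$ and $S$. Put $\nu'=9k^3\nu$ and $\lambda=1/(2q\nu')$, so that $\ln\lambda\ge L/2$ for large $q$. In each layer, apply Lemma 8 to the fraction of the copies of $\omega$ that lie in $S$. The leaves of a resource are independent given its center. So by Hölder's inequality, it meets $S$ in $u$ specified layers with probability at most $(9k^2\nu)^u$. Hence

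$$\mathbb E\,\lambda^{(|e_i\cap S|-1)_+}\le1+\sum_{u\ge2}(\nu')^u\lambda^{u-1}\le1+\nu'/q.$$

There are $\Delta n_0\le qn_l$ resources, so $S$ violates the claim with probability at most $e^{\nu'n_l}\lambda^{-|S|-z_l}$.

The sets in question have at most $\nu'n_l$ elements, chosen from at most $kn_l$ items. Thus $\sum_S\lambda^{-|S|}\le(2q)^{\nu'n_l}(1+\nu')^{kn_l}$, and the failure probability for this $l$ is at most

$$\exp\Big(\nu n_l\Big[9k^3(1+k+\ln2q)-\frac{\epsilon L}{2k}\Big]\Big).$$

Since $k=O_\epsilon(\ln q)$ and $L=\ln^6q$, this is at most $e^{-\nu n_l}$ for large $q$. A union bound over the layers finishes the proof. ∎

*Proof of Theorem 3.* Consider first the Yes case, with its set $Y$. Let $Y'$ consist of the vertices of $Y$ with at least a $1-\epsilon$ fraction of their neighbors in $Y$. Its density is at least $(1-\eta/\epsilon)\delta$. *Mark* an item if its tuple meets $Y'$. At least a $(1-2\epsilon)\nu$ fraction of each layer is marked.

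Call a resource *good* if its center meets $Y$. Condition on a resource being used by a given marked item, and fix a coordinate of its tuple that lies in $Y'$. With probability $\zeta$ this coordinate came from the center. In that case the corresponding center vertex is a uniform neighbor of it. So the resource is good with probability at least $(1-\epsilon)\zeta$.

The number of good resources of a marked item in layer $l$ is therefore binomial with mean at least $(1-\epsilon)\zeta\Delta d_l$, and $\zeta\Delta\to\infty$ as $q\to\infty$. By Chernoff bounds, with probability $1-o_q(1)$ the item uses at least $(1-2\epsilon)\zeta\Delta d_l$ good resources and at most $q$ resources in all. By Markov's inequality, with probability $1-o_q(1)$ the marked items with these two properties have profit at least $P$.

A resource is good with probability at most $t\delta=\zeta\nu$, so with high probability there are at most $(1+\epsilon)\zeta\nu\Delta n_0$ good resources. Putting $x_i=1/((1-2\epsilon)\zeta\Delta)$ on them shows that, with probability at least $0.9$,

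$$OPT\le\frac{1+\epsilon}{1-2\epsilon}\,\nu n_0.\tag{4.5}$$

Now consider the No case, and assume the conclusion of Lemma 9. Let $S$ be a minimal set with $r(S)\ge P$, and let $x$ cover it. (If there is no such set, the reduction can simply answer No.) Then $r(S)\le P+q\le k\nu n_0$. Since $r_l\ge d_l/k$, the set $S$ is thin.

For $s>0$ let $X_s=\{i:x_i\ge s\}$, and let $\deg_s(j)$ count the resources of $j$ in $X_s$. An item $j\in S$ of layer $l$ has $\sum_{i:j\in e_i}\min\{x_i,d_l\}\ge d_l$, that is, $\int_0^{d_l}\deg_s(j)\,ds\ge d_l$. Outside $I_l$, bound $\deg_s(j)$ by $1+(\deg_s(j)-1)_+$. This gives

$$r_l=\mu_l|I_l|\le\mu_l\int_0^{d_l}(\deg_s(j)-1)_+\,ds+\mu_l\int_{I_l}\deg_s(j)\,ds.\tag{4.6}$$

Fix $s\le\max_l d_l$, and let $l(s)$ be the first layer of weight at least $s$. Let $S'$ consist of the items of $S$ in that layer or later ones with $\deg_s(j)\ge1$. By Lemma 9,

$$\sum_{j\in S'}(\deg_s(j)-1)\le|X_s|+\mathrm{ex}(S')-|S'|\le|X_s|+z_{l(s)}.$$

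Within any single layer, the numbers $\deg_s(j)$ sum to at most $|X_s|$. Summing (4.6) over $S$ and applying (4.3) therefore yields

$$P\le r(S)\le\int_0^\infty|X_s|\,ds+\sum_ld_lz_l\le|x|+\epsilon\nu n_0.$$

So $OPT\ge((1-3\epsilon)\rho'-\epsilon)\nu n_0$. Comparing with (4.5), we have a randomized polynomial-time reduction with gap $(1-O(\epsilon))\rho-O(1)$. By Lemma 1, $\rho\to\infty$ as $\min\{k,q\}\to\infty$. Rescaling $\epsilon$ proves the theorem. ∎
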